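# A short proof of the oracle inequality for joint rank and variable selection in finite mixture regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devijver proved an oracle inequality for the penalized maximum likelihood estimator over a data-driven collection of mixtures of sparse, low rank Gaussian regressions. We give a short, self-contained proof with explicit constants. Its main step is that a small random perturbation of the parameters lowers the average log-density by an amount bounded uniformly in the response. This replaces the bracketing entropy computations and the maximal inequalities for empirical processes.

## 1. Introduction

In a finite mixture of regressions, a response $Y\in\mathbb R^q$ from cluster $k$ is related to the predictor $X\in\mathbb R^p$ by
$$Y=\beta_kX+E,\qquad E\sim\mathcal N_q(0,\Sigma_k).$$
When $p$ and $q$ are large, one looks for matrices $\beta_k$ with few nonzero columns and small rank, as Bunea et al. do in [5] for a single cluster. Devijver, in [10] and in its journal version [11], lets the Lasso propose sets of columns. The number of clusters, the columns and the ranks are then chosen by penalized likelihood. The main result, [10, Theorem 3.1], is an oracle inequality for this choice.

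The proof in [10] rests on a model selection theorem for random collections, obtained in [12] from those of Massart in [14] and of Cohen and Le Pennec in [8]. That theorem requires a maximal inequality proved by chaining, a peeling argument and Bernstein's inequality. To apply it, one builds Gaussian brackets at every scale, bounds an entropy integral and solves a fixed point inequality. Nguyen et al., in [15], follow the same scheme for mixtures of experts. We know of no proof by another route.

Here we use two exponential moments, Jensen's inequality and a ratio of volumes. The Gaussian log-density is quadratic in the mean and, apart from its normalization, linear in the precision. If both receive independent centered perturbations, the average change of the log-density does not depend on $y$. This is why brackets are unnecessary.

Several ingredients come from earlier work. Bounding the risk through the Hellinger affinity goes back to Barron and Cover in [3], and the version with a continuous prior is developed by Zhang in [16]. The closest method is that of Barron et al. in [4] and of Chatterjee and Barron in [6], who treat uncountable models by unbiased random rounding to a countable set. Audibert and Catoni, in [2], study non-randomized estimators by averaging over perturbations. For Bayesian-type estimators, Alquier in [1] perturbs the two factors of a low rank matrix, while Gaïffas and Michel in [13] and Chérief-Abdellatif and Alquier in [7] treat mixtures. We pass from the components to the mixture by the inequality behind the EM algorithm of Dempster et al. in [9]. What we add is the pointwise bound of Section 4.2, and the resulting proof for a random collection.

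Section 2 defines the models, and Section 3 states the theorem and compares it with [10] and [11]. The whole proof is in Section 4. It uses no result from the works cited above.

## 2. The model and the model collection

We observe independent pairs $(X_i,Y_i)\in[0,1]^p\times\mathbb R^q$, $1\le i\le n$. The laws of the $X_i$ are arbitrary, so fixed designs are included. Given $X_i=x$, the response $Y_i$ has an unknown Lebesgue density $s_0(\cdot|x)$, which need not be a mixture.

A model is indexed by $m=(K,J,R)$, where $K\ge1$, $J$ is a nonempty subset of $\{1,\dots,p\}$, and $R\in\{1,\dots,|J|\wedge q\}^K$. Fix $A_\sigma>0$ and $0<a_\Sigma\le A_\Sigma$, and let $\Phi$ denote the Gaussian density. The model $S_m^{\mathcal B}$ consists of the conditional densities
$$s(y|x)=\sum_{k=1}^K\pi_k\,\Phi(y\,|\,\beta_kx,\Sigma_k)$$
such that:

- $\pi$ belongs to the open simplex $\Pi_K$;
- $\beta_k\in\mathbb R^{q\times p}$ has rank $R_k$, its columns outside $J$ vanish, and its singular values are less than $A_\sigma$;
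- $\Sigma_k$ is diagonal, with diagonal entries in $[a_\Sigma,A_\Sigma]$.

The dimension $D_m$ may be any number such that
$$D_m\ge\sum_{k=1}^KR_k(|J|+q-R_k).\tag{1}$$
Equality gives the dimension used in [10]. One may also count the proportions and the variances.

## 3. Oracle inequality

### 3.1. Framework

Let $\mathcal M$ be any set of such indices, and let $\widehat{\mathcal M}\subset\mathcal M$ be a nonempty subset depending on the data in any measurable way. The collection built by the Lasso is one example.

Put $\gamma_n(t)=-\frac1n\sum_i\log t(Y_i|X_i)$. For $\eta\ge0$, we consider any measurable choice of $\hat m\in\widehat{\mathcal M}$ and $\hat s\in S^{\mathcal B}_{\hat m}$ such that
$$\gamma_n(\hat s)+\mathrm{pen}(\hat m)\le\inf_{m\in\widehat{\mathcal M}}\ \inf_{t\in S_m^{\mathcal B}}\{\gamma_n(t)+\mathrm{pen}(m)\}+\frac\eta n.\tag{2}$$
The exact penalized maximum likelihood estimator corresponds to $\eta=0$.

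### 3.2. Notations

For conditional densities $s,t$ and for $\rho\in(0,1)$, set
$$\begin{aligned}
KL^{\otimes_n}(s,t)&=\frac1n\sum_{i=1}^nE\int s(y|X_i)\log\frac{s(y|X_i)}{t(y|X_i)}\,dy,\\
JKL_\rho^{\otimes_n}(s,t)&=\frac1\rho\,KL^{\otimes_n}\big(s,(1-\rho)s+\rho t\big),\\
h^2(s,t)&=\frac1n\sum_{i=1}^nE\int\Big(\sqrt{s(y|X_i)}-\sqrt{t(y|X_i)}\Big)^2dy.
\end{aligned}$$
These are deterministic functions of $(s,t)$, which we then evaluate at the estimator.

### 3.3. Oracle inequality

Put $\ell_m=\log\frac{4epq}{D_m\wedge pq}$, and let $B=B(A_\sigma,A_\Sigma,a_\Sigma,q)$ be any positive number with
$$2B^2\ge\log\Big(4q^2\,\frac{A_\Sigma}{a_\Sigma}\Big(1+\frac{A_\sigma^2}{a_\Sigma}\Big)\Big).\tag{3}$$

**Theorem 3.1.** *Let $\tau>0$ and $\delta_{KL}\ge0$. Suppose that every model $S_m^{\mathcal B}$, $m\in\mathcal M$, contains an element $\bar s_m$ with*
$$KL^{\otimes_n}(s_0,\bar s_m)\le\inf_{t\in S_m^{\mathcal B}}KL^{\otimes_n}(s_0,t)+\frac{\delta_{KL}}n\qquad\text{and}\qquad\bar s_m\ge e^{-\tau}s_0.\tag{4}$$
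*Suppose also that, with $\kappa=18$ and for all $m\in\mathcal M$,*
$$\mathrm{pen}(m)\ge\kappa\,\frac{D_m}n\Big\{2B^2-\log\Big(\frac{D_m}nB^2\wedge1\Big)+\ell_m\Big\}.\tag{5}$$
*Then, for all $\rho\in(0,1)$, every estimator satisfying (2) obeys*
$$E\,JKL_\rho^{\otimes_n}(s_0,\hat s)\le C\left[E\inf_{m\in\widehat{\mathcal M}}\Big\{\inf_{t\in S_m^{\mathcal B}}KL^{\otimes_n}(s_0,t)+\mathrm{pen}(m)\Big\}+\frac{\delta_{KL}+\eta}n\right]\tag{6}$$
*with $C=2(2+\tau)/(1-\rho)$. If (5) holds with $(1\vee\tau)\ell_m$ in place of $\ell_m$, one can take $C=4/(1-\rho)$.*

This contains [10, Theorem 3.1]. The last logarithm in the penalty there is
$$\log\Big(\frac{4epq}{(D_m-q^2)\wedge pq}+R\Big).$$
It presupposes $D_m>q^2$, and is then at least $\ell_m$, whether $R$ stands for the largest rank or for the sum of the ranks. In the conclusion of [10], the penalty is divided by $n$ a second time and the superscript $\mathcal B$ is missing. Both misprints are corrected in [11], and (6) follows the corrected form. We display the dependence on $\rho$, $\tau$ and $\delta_{KL}$, which the statement of [10] leaves in its unspecified constant. The term $\delta_{KL}/n$ disappears if (4) can be met for every $\delta_{KL}>0$ with the same $\tau$.

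The statement of [10] specifies $B$ only as a function of the parameter bounds and of $q$. The value computed in its appendix also grows with $p$ and $R$, which (3) avoids. In [11], $B$ does not depend on $q$ either; Remark 4.2 covers that form.

We do not reprove the general theorem of [12], which allows local entropies and a leading constant close to $1$. The oracle inequality of [10] needs neither feature.

## 4. Appendices

Section 4.1 proves an oracle inequality under two assumptions. They are checked in Sections 4.2 and 4.3, and Section 4.4 concludes.

### 4.1. A general oracle inequality

In this subsection, $(S_m^{\mathcal B})_{m\in\mathcal M}$ may be any countable collection of sets of positive conditional densities.

**Assumption $(A_m)$.** *There are a number $c_m\ge0$, a probability space $(\Theta_m,\mu_m)$ and a jointly measurable family $(s_\theta)_{\theta\in\Theta_m}$ of positive conditional densities with the following property. For each $s\in S_m^{\mathcal B}$, there is a set $N\subset\Theta_m$ such that $\mu_m(N)\ge e^{-c_m}$ and, for all $(x,y)$,*
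$$\langle\log s_\theta(y|x)\rangle\ge\log s(y|x)-\frac{c_m}n.\tag{7}$$
*Here $\langle\cdot\rangle$ is the average over $\theta\sim\mu_m(\cdot\,|N)$, and the integrand is assumed integrable.*

The densities $s_\theta$ need not belong to the model.

**Assumption $(K)$.** *There are weights $w_m\ge0$ with $\sum_{m\in\mathcal M}e^{-w_m}\le1$.*

**Theorem 4.1.** *Assume $(K)$. For every $m$, assume $(A_m)$, let $\bar s_m\in S_m^{\mathcal B}$ satisfy $\bar s_m\ge e^{-\tau}s_0$, and let $n\,\mathrm{pen}(m)\ge4c_m+2w_m$. Then (2) implies*
$$\frac{1-\rho}2\,E\,JKL_\rho^{\otimes_n}(s_0,\hat s)\le E\inf_{m\in\widehat{\mathcal M}}\Big\{2KL^{\otimes_n}(s_0,\bar s_m)+\mathrm{pen}(m)+(1+2\tau)\frac{w_m}n\Big\}+\frac\eta n.$$

*Proof.* Write $L(t)=\sum_i\log\big(s_0(Y_i|X_i)/t(Y_i|X_i)\big)$.

**Step 1: a lower bound for $L$ on all the models.** For fixed $t$, independence and the inequality $u\le e^{u-1}$ give
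$$E\,e^{-L(t)/2}=\prod_{i=1}^nE\int\sqrt{s_0(y|X_i)\,t(y|X_i)}\,dy\le e^{-nh^2(s_0,t)/2}.$$
Hence the positive random variable
$$W=\sum_{m\in\mathcal M}e^{-w_m}\int_{\Theta_m}\exp\Big(\frac{nh^2(s_0,s_\theta)-L(s_\theta)}2\Big)\,d\mu_m(\theta)$$
satisfies $EW\le1$.

Take any $m$ and any $s\in S_m^{\mathcal B}$. Keep only the $m$-th term of $W$, and restrict its integral to the set $N$ associated with $s$. Jensen's inequality, followed by (7), gives
$$\begin{aligned}
n\langle h^2(s_0,s_\theta)\rangle&\le\langle L(s_\theta)\rangle+2c_m+2w_m+2\log W\\
&\le L(s)+3c_m+2w_m+2\log W.
\end{aligned}$$
Next, $(\sqrt s-\sqrt{s_\theta})^2\le s\log(s/s_\theta)-s+s_\theta$ pointwise. Averaging over $N$, using (7) and integrating in $y$ yields $n\langle h^2(s,s_\theta)\rangle\le c_m$. Finally, $\frac12h^2(s_0,s)\le h^2(s_0,s_\theta)+h^2(s,s_\theta)$. So almost surely, for all $m$ and all $s\in S_m^{\mathcal B}$ at once,
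$$\frac n2\,h^2(s_0,s)\le L(s)+n\,\mathrm{pen}(m)+2\log W.\tag{8}$$

**Step 2: an upper bound for all the $L(\bar s_m)$.** Put $\lambda=1/(1+2\tau)$. We claim that
$$e^{\lambda z}\le1+\lambda(2z+e^{-z}-1)\qquad\text{for }z\le\tau.\tag{9}$$
The right side minus the left side vanishes at $0$ and has derivative $\lambda g(z)$, where $g(z)=2-e^{-z}-e^{\lambda z}$. The function $g$ is concave, $g(0)=0$, and
$$g(\tau)\ge2-\frac1{1+\tau}-\frac1{1-\lambda\tau}=0.$$
Thus $g\le0$ on $(-\infty,0]$ and $g\ge0$ on $[0,\tau]$, which proves (9).

The variable $Z_i=\log\big(s_0(Y_i|X_i)/\bar s_m(Y_i|X_i)\big)$ satisfies $Z_i\le\tau$ and $Ee^{-Z_i}\le1$. By (9), $Ee^{\lambda Z_i}\le e^{2\lambda EZ_i}$. By independence,
$$W'=\sum_{m\in\mathcal M}e^{-w_m}\exp\Big(\lambda\big[L(\bar s_m)-2nKL^{\otimes_n}(s_0,\bar s_m)\big]\Big)$$
therefore satisfies $EW'\le1$. Each term is at most the sum, so for all $m$ at once,
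$$L(\bar s_m)\le2nKL^{\otimes_n}(s_0,\bar s_m)+(1+2\tau)(w_m+\log W').\tag{10}$$

**Step 3: conclusion.** Apply (8) to $\hat s$, then (2) with $t=\bar s_m$, then (10):
$$\begin{aligned}
\frac n2h^2(s_0,\hat s)\le{}&\inf_{m\in\widehat{\mathcal M}}\big\{2nKL^{\otimes_n}(s_0,\bar s_m)+n\,\mathrm{pen}(m)+(1+2\tau)w_m\big\}\\
&+\eta+2\log W+(1+2\tau)\log W'.
\end{aligned}$$
The two logarithms have nonpositive expectation, since $\log u\le u-1$.

It remains to compare the losses. For densities $s$ and $t>0$, let $v=(1-\rho)s+\rho t$. The Cauchy–Schwarz inequality gives $(\sqrt s+\sqrt t)^2\le v/(\rho(1-\rho))$, so
$$\frac1\rho\int s\log\frac sv\le\frac1\rho\int s\Big(\frac sv-1\Big)=\rho\int\frac{(s-t)^2}v\le\frac1{1-\rho}\int(\sqrt s-\sqrt t)^2.$$
Hence $(1-\rho)JKL_\rho^{\otimes_n}\le h^2$, and the theorem follows. ∎

### 4.2. Assumption $(A_m)$

Fix $m=(K,J,R)$, and write $j=|J|$, $D=D_m$ and $|R|=\sum_kR_k$. Since $1\le R_k\le j\wedge q$, we have, using (1),
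$$K\le|R|,\qquad(j\vee q)\,|R|\le D.\tag{11}$$
Define $\varepsilon\in(0,1]$ and $\Lambda_m$ by
$$\frac1{\varepsilon^2}=q^2\Big(1+\frac{A_\sigma^2}{a_\Sigma}\Big)\Big(1+\frac nD\Big),\qquad\Lambda_m=\log\frac{4A_\Sigma}{a_\Sigma\,\varepsilon^2}.$$
Note that $\Lambda_m\ge1+\log q$. We prove $(A_m)$ with $c_m=3D\Lambda_m$.

#### 4.2.1. Parametrization and perturbation

Let $\mathbb B_{a,b}$ be the closed unit ball of $\mathbb R^{a\times b}$ for the Frobenius norm $\|\cdot\|$. Take
$$\Theta_m=\Pi_K\times\prod_{k=1}^K\Big(2\mathbb B_{q,R_k}\times2\mathbb B_{R_k,j}\times(0,2/a_\Sigma]^q\Big),$$
and let $\mu_m$ be the product of the uniform laws. For $\theta=(\pi,(U_k,V_k,\omega_k)_k)$, put
$$s_\theta(y|x)=\sum_{k=1}^K\pi_k\,\Phi\big(y\,\big|\,qA_\sigma U_kV_kx_J,\ \mathrm{diag}(\omega_k)^{-1}\big),$$
where $x_J\in[0,1]^j$ is the restriction of $x$ to $J$.

Every $s\in S_m^{\mathcal B}$ has such a representation with $\|U_k\|\le1$, $\|V_k\|\le1$ and $\omega_k\in[1/A_\Sigma,1/a_\Sigma]^q$. Indeed, if $P\,\mathrm{diag}(\sigma)\,Q^t$ is the reduced singular value decomposition of the $J$-columns of $\beta_k$, take $U_k=P/\sqrt q$ and $V_k=\mathrm{diag}(\sigma)Q^t/(A_\sigma\sqrt q)$.

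Fix $s$ and this representation. Let $T$, $G_k$, $F_k$ and $\zeta_{k,z}$ be independent and uniform on $\Pi_K$, $\mathbb B_{q,R_k}$, $\mathbb B_{R_k,j}$ and $[-\frac12,\frac12]$ respectively. Define $\theta'$ by
$$\pi'=\frac{\pi+\varepsilon^2T}{1+\varepsilon^2},\qquad U_k'=U_k+\frac\varepsilon{\sqrt j}G_k,\qquad V_k'=V_k+\varepsilon F_k,\qquad\omega'_{k,z}=\omega_{k,z}(1+\varepsilon\zeta_{k,z}).$$
Then $\theta'$ is uniform on a product set $N\subset\Theta_m$, so $\langle\cdot\rangle$ is the expectation over $\theta'$. Comparing volumes factor by factor gives
$$\mu_m(N)\ge\Big(\frac{\varepsilon^2}{1+\varepsilon^2}\Big)^{K-1}\Big(\frac\varepsilon{2\sqrt j}\Big)^{q|R|}\Big(\frac\varepsilon2\Big)^{j|R|}\Big(\frac{\varepsilon a_\Sigma}{2A_\Sigma}\Big)^{Kq}.$$
By (11) and the inequality $\log j\le\log q+j/q$,
$$\begin{aligned}
-\log\mu_m(N)&\le\big(2K+Kq+(q+j)|R|\big)\log\frac2\varepsilon+Kq\log\frac{A_\Sigma}{a_\Sigma}+\frac{q|R|}2\log j\\
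&\le5D\log\frac2\varepsilon+D\log\frac{A_\Sigma}{a_\Sigma}+\frac D2(1+\log q)\ \le\ 3D\Lambda_m.
\end{aligned}$$
This is the first requirement of $(A_m)$. To prove (7), fix $(x,y)$.

#### 4.2.2. For one Gaussian component

Drop the index $k$. The mean $\nu=qA_\sigma UVx_J$ is displaced by
$$\Delta=qA_\sigma\varepsilon\big(UFx_J+j^{-1/2}GV'x_J\big).$$
The matrices $F$ and $G$ are centered and independent, so the two terms are centered and orthogonal in $L^2$. By symmetry, $\langle F^tF\rangle=j^{-1}\langle\|F\|^2\rangle I_j$. Since $\|x_J\|^2\le j$, it follows that $\langle\|UFx_J\|^2\rangle\le1$. Also $\|GV'x_J\|^2\le4j$. Thus
$$\langle\Delta\rangle=0,\qquad\langle\|\Delta\|^2\rangle\le5q^2A_\sigma^2\varepsilon^2.$$
The precision $\omega_z'$ is independent of $\Delta$ and has mean $\omega_z$, so
$$\big\langle\omega_z'(y_z-\nu_z-\Delta_z)^2\big\rangle=\omega_z(y_z-\nu_z)^2+\omega_z\langle\Delta_z^2\rangle.$$
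Let $\varphi$ and $\varphi'$ be the values at $(x,y)$ of the component density before and after the perturbation. The terms containing $y$ cancel, leaving
$$\Big\langle\log\frac{\varphi'}\varphi\Big\rangle=\frac12\sum_{z=1}^q\Big(\langle\log(1+\varepsilon\zeta_z)\rangle-\omega_z\langle\Delta_z^2\rangle\Big)\ge-\varepsilon^2\Big(\frac q{24}+\frac{5q^2A_\sigma^2}{2a_\Sigma}\Big).\tag{12}$$
Here we used $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$.

#### 4.2.3. For the mixture

The numbers $\alpha_k=\pi_k\varphi_k/s(y|x)$ sum to $1$ and do not depend on the perturbation. Since the logarithm is concave and $\pi_k'\ge e^{-\varepsilon^2}\pi_k$,
$$\log\frac{s_{\theta'}(y|x)}{s(y|x)}=\log\sum_k\alpha_k\frac{\pi_k'\varphi_k'}{\pi_k\varphi_k}\ge-\varepsilon^2+\sum_k\alpha_k\log\frac{\varphi_k'}{\varphi_k}.$$
By (12), the average of the right side is at least
$$-3q^2\Big(1+\frac{A_\sigma^2}{a_\Sigma}\Big)\varepsilon^2=-\frac{3D}{D+n}\ge-\frac{c_m}n.$$
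This proves (7), and hence $(A_m)$.

### 4.3. Assumption $(K)$

Take $w_m=|J|\log(e^2p/|J|)+|R|$. Since $\binom pj\le(ep/j)^j$,
$$\sum_{m\in\mathcal M}e^{-w_m}\le\Big(\sum_{j\ge1}e^{-j}\Big)\sum_{K\ge1}\Big(\sum_{r\ge1}e^{-r}\Big)^K=\frac1{(e-1)(e-2)}<1.$$
The function $u\mapsto u\log\big(4epq/(u\wedge pq)\big)$ is increasing and $|J|\le D_m\wedge pq$, so $|J|\log(e^2p/|J|)\le D_m\ell_m$. Moreover $|R|\le D_m\le D_m\ell_m$. Therefore
$$w_m\le2D_m\ell_m.\tag{13}$$

### 4.4. Proof of Theorem 3.1

We have $1+n/D_m\le(1+B^2)\big(1\vee\frac n{D_mB^2}\big)$ and $\log(1+B^2)\le B^2$. Together with (3), these give
$$\Lambda_m\le3B^2-\log\Big(\frac{D_m}nB^2\wedge1\Big).\tag{14}$$
By (13) and (14), condition (5) implies
$$n\,\mathrm{pen}(m)\ge12D_m\Lambda_m+2w_m=4c_m+2w_m,$$
so Theorem 4.1 applies.

Conditions (5) and (13) also give $w_m/n\le\mathrm{pen}(m)/9$. Hence
$$\mathrm{pen}(m)+(1+2\tau)\frac{w_m}n\le(2+\tau)\,\mathrm{pen}(m).$$
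If $\ell_m$ is multiplied by $1\vee\tau$ in (5), the left side is at most $2\,\mathrm{pen}(m)$. Bounding $KL^{\otimes_n}(s_0,\bar s_m)$ by (4) gives (6) with the stated constant in each case. ∎

**Remark 4.2.** In [11], $\ell_m$ is replaced by $(1\vee\tau)\ell_m'$, where
$$\ell_m'=\log\Big(\frac{4epq}d+|R|\Big),\qquad d=\big(K(1+|J|)-q^2\big)\wedge pq,$$
and $d$ is understood to be positive. The dimension used there satisfies (1) and $D_m\ge K(1+|J|)$, so $\ell_m'\ge\ell_m$. Since $d\le2Kp$, we also have $\ell_m'\ge\log(q/K+K)\ge\frac12\log q$. Deleting the factor $q^2$ from (3) thus adds at most $4\ell_m'$ to the right side of (14). The argument above then gives (6) for that penalty, with $\kappa=52$, $C=4/(1-\rho)$, and $B$ depending only on $A_\sigma$, $A_\Sigma$ and $a_\Sigma$.
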